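# The Price of Confidence in Fourier Set Query

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Fourier set query problem, an algorithm samples a signal $x\in\mathbb C^n$ and estimates its spectrum on a given set $S$ of $k$ frequencies. Gao, Song and Sun obtain squared error $\epsilon\|\widehat x_{\bar S}\|_2^2+\delta\|\widehat x\|_1^2$ from $O(\epsilon^{-1}k\log(n/\delta))$ samples, with probability $9/10$. We study how many samples this guarantee needs at failure probability $p\le 1/10$.

Let $n$ be a power of two, let $\epsilon$ and $k\delta$ be below a small constant, and put $Q=\min\{k/\epsilon,\sqrt{k/\delta}\}$. For $Q\le n^{0.9}$ and $p\ge 1/n$, the worst query set needs $\Theta(Q\log(1/p))$ samples.

We also treat each query set separately. For $\delta=0$, the best $\epsilon$ attainable from $m$ samples is
$$\Theta\big(k/m+\Phi_S(\log(1/p)/m)\big),$$
provided this quantity is below a small constant and $Ck\log(2k)\le m\le n/C$. Here $\Phi_S(\gamma)$ is the largest share of its energy that a signal with spectrum $S$ can place on a $\gamma$ fraction of time. All lower bounds hold for adaptive algorithms that know $S$.

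## 1 Introduction

Many uses of the Fourier transform need only a few of its coordinates, and each sample of the signal has a cost. The set query problem models this situation. Price [Pri11] posed it for general linear measurements, and Kapralov [Kap17] for samples of a signal. Gao, Song and Sun [GSS22] gave an algorithm that takes $O(\epsilon^{-1}k\log(n/\delta))$ samples and time, and guarantees
$$\|(x'-\widehat x)_S\|_2^2\le\epsilon\|\widehat x_{\bar S}\|_2^2+\delta\|\widehat x\|_1^2\tag{1}$$
with probability $9/10$.

A subroutine that is called many times needs a smaller failure probability $p$. Repetition provides it, at the cost of a factor $L=\ln(1/p)$. General linear measurements can avoid that cost: Price's sketch has $O(k/\epsilon)$ rows and fails with probability $k^{-\Omega(1)}$. We ask whether Fourier algorithms can avoid it too.

| Reference | Query sets | Failure probability | Samples |
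|---|---|---|---|
| [Kap17] | all | $1/5$ | $O(k/\epsilon)$ |
| [GSS+22] | all | $1/10$ | $O(k/\epsilon)$ |
| [GSS22] | all | $1/10$ | $O(\epsilon^{-1}k\log(n/\delta))$ |
| Theorem 3.3 | worst case | $p\ge1/n$ | $\Theta(L\min\{k/\epsilon,\sqrt{k/\delta}\})$ |
| Corollary 3.5 | dissociated | $p$ | $\Theta(\epsilon^{-1}(k+L\min\{k,\log(1/\epsilon)\}))$ |
| Corollary 3.5 | random | $e^{-\sqrt{k/\log n}}$ | $O(k/\epsilon+k\log k)$ |

*Table 1: Sample bounds. The parameter ranges for our rows are in Section 3.2. The result of [Kap17] assumes a polynomially bounded dynamic range.*

At constant failure probability, $O(k/\epsilon)$ samples are already known to suffice [Kap17, GSS+22]. To our knowledge, earlier work does not determine how the cost depends jointly on $p$, on the $\ell_1$ term in (1), and on the set $S$.

We make three contributions.

- **A limit on improving [GSS22].** For small $\epsilon$, $\delta\le\epsilon^2/k$ and $k/\epsilon\le n^{0.9}$, failure probability $1/n$ requires $\Omega(\epsilon^{-1}k\log n)$ samples, and hence that much time. The threshold $\delta\approx\epsilon^2/k$ is sharp for the number of samples when $n$ is a power of two.
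- **A rate for each query set.** In the range stated in the abstract, an uncertainty principle for $S$ determines the optimal error. Independent uniform samples attain it for every $S$.
- **Arithmetic consequences.** Repetition is optimal when $S$ has additive energy $\Omega(k^3)$ and $\epsilon,\delta$ are small. For a random $S$, a very small failure probability is free once there are $Ck\log k$ samples.

**Roadmap.** Section 2 covers related work, and Section 3 states the problem and the results. Section 4 outlines the techniques. Section 5 collects tools, Section 6 contains the proofs, and Section 7 lists what remains open.

## 2 Related Work

**Sparse Fourier transform and set query.** The algorithms of [Kap17, GSS22] hash the spectrum by a random dilation and a filter, as in [HIKP12]. We use the same device in Lemma 6.5. The algorithm of [GSS+22] chooses its samples after seeing $S$, building on the active regression method of Chen and Price [CP19]. Lower bounds of order $k/\epsilon$ are standard in regression [CP19]. We include a proof of the version that we need.

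**Estimation with high confidence.** A scalar mean needs $\Theta(L/\epsilon)$ samples [DLLO16]. When $S$ is a subgroup and $\delta=0$, a bound $\Omega(kL/\epsilon)$ amounts to this fact on one coset. Hiding bumps from a sampler is a standard argument in Monte Carlo integration; see [KR19].

Our last estimation step is the multivariate median of means, with the analysis of Lugosi and Mendelson [LM19a, LM19b]. Their bound involves the largest directional variance. In our problem that can be of order $k$ for every $S$, so a direct application gives only the cost of repetition. We replace the variance by a quantile that depends on $S$, and prove that the resulting rate is optimal.

**Uncertainty principles.** The concentration of a signal in both time and frequency is a classical subject [DS89, Rud60]. Weinberger [Wei26] relates uncertainty for subspaces to sampling thresholds on the Boolean cube. We consider an arbitrary frequency set and worst-case noise.

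## 3 Fourier set query

### 3.1 Fourier set query problem

Signals are functions on $\mathbb Z_n$. We write $\mathbb E_t$ for the average over $\mathbb Z_n$, and put
$$\chi_\xi(t)=e^{2\pi\mathbf i\xi t/n},\qquad\langle x,y\rangle=\mathbb E_t\,x(t)\overline{y(t)},\qquad\|x\|^2=\langle x,x\rangle,\qquad\widehat x_\xi=\langle x,\chi_\xi\rangle.$$
The choice of normalization does not affect (1). Throughout, $0<p\le1/10$ and $L=\ln(1/p)$.

**Definition 3.1 (Main problem).** An *$(\epsilon,\delta,p)$-algorithm for $S$ with $m$ samples* is a randomized algorithm that knows $S$ and reads at most $m$ entries of $x$, possibly adaptively. For every fixed $x$, its output satisfies (1) with probability at least $1-p$.

**Definition 3.2 (Concentration function).** Let $V=\operatorname{span}\{\chi_\xi:\xi\in S\}$. For $\gamma\ge0$, put
$$\Phi_S(\gamma)=\max\big\{\mathbb E_t\,a(t)|f(t)|^2:\ f\in V,\ \|f\|=1,\ 0\le a\le1,\ \mathbb E_t\,a(t)\le\gamma\big\}.$$
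Let $w_S=1/\max\{\gamma:\Phi_S(\gamma)\le1/2\}$.

### 3.2 Our Result

The letters $c,c_0,C$ denote positive absolute constants.

**Theorem 3.3 (Worst query set).** Let $n\ge 2$ be a power of two, $\epsilon\le c_0$ and $\delta\le c_0/k$. Let $m^*$ be the least $m$ such that every $S$ of size $k$ has an $(\epsilon,\delta,p)$-algorithm with $m$ samples.

1. If $Q=\min\{k/\epsilon,\sqrt{k/\delta}\}\le n$, then
$$c\,Q\min\{L,\ln(10n/Q)\}\le m^*\le C\,QL.$$
2. For every $p$, the number $M=\min\{kL/\epsilon,\ \sqrt{kL/\delta},\ 1/\delta,\ n\}$ satisfies
$$cM\le m^*\le CM\log^4n.$$

So when the $\ell_1$ term dominates, confidence first costs a factor $L$. For much smaller $p$ it costs only $\sqrt L$, up to logarithms of $n$.

**Theorem 3.4 (Every query set).** Let $n$ be arbitrary, let $S\subseteq\mathbb Z_n$ have size $k$, and put
$$\rho=k/m+\Phi_S(L/m).$$

1. If $m\le n/1600$, then every $(\epsilon,\delta,p)$-algorithm for $S$ with $m$ samples has $\epsilon+\delta n\ge c\min\{1,\rho\}$.
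2. If $\rho\le c$ and $m\ge Ck\min\{\log(2k),w_S,L\}$, then $S$ has a $(C\rho,0,p)$-algorithm with $m$ samples. If also $m\ge Ck\min\{\log(2k),w_S\}$, the sample positions can be independent and uniform.

Our upper bounds concern samples only. We do not claim that the decoders are fast.

A set is *dissociated* if its subset sums are distinct. An example is $\{1,2,4,\dots,2^{k-1}\}$ when $n\ge2^k$. The *additive energy* of $S$ is the number of solutions of $\xi_1+\xi_2=\xi_3+\xi_4$ in $S$.

**Corollary 3.5 (Examples).** Let $\epsilon\le c_0$ and $\delta\le\epsilon/n$. Cap all the following sample bounds at $n$.

1. Every $S$ needs $\Omega(\epsilon^{-1}(k+L\min\{k,\log(1/\epsilon)\}))$ samples. For dissociated $S$, this order suffices.
2. If $S$ has additive energy $\alpha k^3$, then $O(k/\epsilon+k\log(2k)+\alpha^{1/3}\epsilon^{-4/3}kL)$ samples suffice. If also $\epsilon\le c_0\alpha$, then $\Omega(\alpha^2kL/\epsilon)$ samples are needed.
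3. For all but a $1/n$ fraction of the sets $S$ of size $k$, $O(\epsilon^{-1}(k+L\sqrt{k\log n})+k\log(2k))$ samples suffice.

## 4 Technique Overview

**Technique I: Hiding a concentrated signal.** Take $f\in V$ with energy $\Phi_S(\gamma)$ on a set of density $\gamma\approx L/m$. After a random shift, the algorithm reads $O(L)$ points of this set. Keep $f$ on a random half of the set and erase it elsewhere. With probability $2^{-O(L)}$, the algorithm sees only zeros.

**Technique II: Hiding with a Bohr set.** Random erasure makes $\|\widehat x\|_1$ large. To handle larger $\delta$, we multiply a narrow bump by a wave of random frequency that vanishes on part of each period. The product has $\|\widehat x\|_1\le1$. By pigeonhole, the wave vanishes on any $\ell$ given points with probability at least $8^{-\ell}$.

**Technique III: Removing the head.** The part of $x$ in $V$ may be arbitrarily larger than the rest. Trimmed least squares reduces it to the noise level.

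**Technique IV: Quantiles in place of variances.** A block of $m/L$ samples usually misses the peaks of a given $f\in V$. The bias from ignoring these peaks and the variance of what remains are both controlled by $\Phi_S(L/m)$. This matches Technique I.

## 5 Preliminary

### 5.1 Notations

Let $P$ be the orthogonal projection onto $V$. We identify an output $x'$ with $\sum_{\xi\in S}x'_\xi\chi_\xi\in V$. Put $K=\sum_{\xi\in S}\chi_\xi$ and $K_t=K(\cdot-t)$. For $f\in V$,
$$\langle f,K_t\rangle=f(t),\qquad\|K_t\|^2=k,\qquad Px=\mathbb E_t\,x(t)K_t.$$
For $t\in\mathbb Z_n$, $|t|$ is its circular distance from $0$. For real $\theta$, $|\theta|_{\mathbb T}$ is its distance from $\mathbb Z$.

We abbreviate $\Phi=\Phi_S$ and $w=w_S$. The function $\Phi$ is continuous and nondecreasing. Taking $a$ constant, using $|f|^2\le k$, and scaling $a$ give
$$\min\{\gamma,1\}\le\Phi(\gamma)\le k\gamma,\qquad\Phi(\theta\gamma)\ge\theta\,\Phi(\gamma)\quad(0\le\theta\le1).\tag{2}$$
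Since $\|\widehat x\|_1^2\le n\|x\|^2$, the right side of (1) is at most $(\epsilon+\delta n)\|x\|^2$.

### 5.2 Technical Tools

**Lemma 5.1 (Empirical processes; see [BLM13], and [Mau16] for the complex case).** Let $t_1,\dots,t_m$ be i.i.d., and let $\zeta_j,\zeta_j'$ be independent random signs. For a class of bounded real functions $h$, put $Z=\sup_h\frac1m\sum_j(h(t_j)-\mathbb Eh)$.

1. (Symmetrization) $\mathbb EZ\le\frac2m\mathbb E\sup_h\sum_j\zeta_jh(t_j)$.
2. (Contraction) If $\psi:\mathbb R\to\mathbb R$ is $1$-Lipschitz, then over any bounded set of vectors $z$, $\mathbb E\sup_z\sum_j\zeta_j\psi(z_j)\le\mathbb E\sup_z\sum_j\zeta_jz_j$. For $1$-Lipschitz $\psi:\mathbb C\to\mathbb R$, the bound is $\sqrt2\,\mathbb E\sup_z\sum_j(\zeta_j\operatorname{Re}z_j+\zeta_j'\operatorname{Im}z_j)$.
3. (Bounded differences) If $0\le h\le1$ throughout the class, then $\Pr[Z\ge\mathbb EZ+s]\le e^{-2ms^2}$.
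4. (Talagrand) If $|h|\le w$ and $\mathbb Eh^2\le w$ throughout the class, then $Z\le2\mathbb EZ+C(\sqrt{ws/m}+ws/m)$ with probability at least $1-e^{-s}$.

**Lemma 5.2 (Matrix Bernstein [Tro15]).** Let $X_j$ be independent centered Hermitian $k\times k$ matrices with $\|X_j\|\le R$ and $\|\sum_j\mathbb EX_j^2\|\le v$. Then $\mathbb E\|\sum_jX_j\|\le C(\sqrt{v\log(2k)}+R\log(2k))$.

**Lemma 5.3 (Repetition [NY83]).** Suppose independent estimates each lie within distance $R$ of a target with probability at least $9/10$. From $O(L)$ of them, without knowing $R$, one can select an estimate within distance $3R$ with probability at least $1-p^2$.

*Proof.* Select the estimate that is the center of the smallest ball containing a strict majority of the estimates. By Hoeffding's inequality, with probability at least $1-p^2$ a strict majority lie within $R$ of the target. The selected ball then has radius at most $2R$ and contains one of them. ∎

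**Lemma 5.4 ([GSS+22, Theorem 1.2]).** For $0<\epsilon\le1$, every $S$ has an $(\epsilon,0,1/10)$-algorithm with $O(k/\epsilon)$ samples. By Lemma 5.3, it therefore has an $(\epsilon,0,p^2)$-algorithm with $O(kL/\epsilon)$ samples.

**Lemma 5.5 ([CRT06, RV08]).** For each $s\ge1$, there is a set of $O(s\log^4n)$ positions with the following property. From the entries of any $x$ at these positions, one can compute $y$ with $\|x-y\|^2\le\|\widehat x\|_1^2/s$.

**Lemma 5.6 (Bohr sets).** Let $t_1,\dots,t_\ell\in\mathbb Z_n$, and let $b$ be a positive integer. At least $nb^{-\ell}$ elements $\sigma\in\mathbb Z_n$ satisfy $|\sigma t_j/n|_{\mathbb T}\le1/b$ for all $j$.

*Proof.* Cut $(\mathbb R/\mathbb Z)^\ell$ into $b^\ell$ equal cubes. One cube contains $(\sigma t_j/n)_j$ for at least $nb^{-\ell}$ values of $\sigma$. Subtract one of these values from all of them. ∎

## 6 Analysis on Fourier Set Query

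### 6.1 Lower bounds

Fix an $(\epsilon,\delta,p)$-algorithm with $m$ samples. Let $T$ be the random set of positions that it reads on the zero signal. Call $x$ *loud* if
$$\|\widehat x_S\|_2^2>\epsilon\|\widehat x_{\bar S}\|_2^2+\delta\|\widehat x\|_1^2.$$

**Lemma 6.1.** If $x$ is random and independent of the algorithm's coins, then
$$\Pr[x\text{ is loud and vanishes on }T]\le2p.$$

*Proof.* If $x$ vanishes on $T$, the runs on $x$ and $-x$ coincide with the run on $0$. Their common output is at distance at least $\|\widehat x_S\|_2$ from one of $\pm\widehat x_S$. If $x$ is loud, one of the two runs fails. ∎

**Lemma 6.2.** If $m\le n/2$ and $L\ge24$, then $\epsilon+\delta n\ge\Phi(L/m)/192$.

*Proof.* Put $\gamma=\min\{1,L/(24m)\}$, so that $\gamma n\ge1$. Let $f$ attain $\Phi(\gamma)$, and let $A$ consist of $\lceil\gamma n\rceil\le2\gamma n$ positions where $|f|$ is largest. By (2),
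$$\varphi:=\|1_Af\|^2\ge\Phi(\gamma)\ge\Phi(L/m)/24.$$

Translate $f$ and $A$ together by a uniform element of $\mathbb Z_n$. The function $f$ stays in $V$, and
$$\mathbb E|A\cap T|\le2\gamma m\le L/12,\qquad\mathbb E\|1_{A\cap T}f\|^2\le\varphi/2.$$
By Markov's inequality, with probability at least $1-\frac16-\frac23=\frac16$ we have both
$$|A\cap T|\le L/2\qquad\text{and}\qquad\|1_{A\setminus T}f\|^2\ge\varphi/4.$$

Let $B$ be a uniformly random subset of $A$, and put $x=1_Bf$. Condition on coins and a translation for which the two inequalities hold. Then $B$ misses $T$ with probability at least $2^{-L/2}$. Independently, $\|1_{B\setminus T}f\|^2\ge\varphi/8$ with probability at least $1/2$, because $B\setminus T$ and its complement in $A\setminus T$ have the same law.

When both events occur, $x$ vanishes on $T$ and
$$\|Px\|^2\ge|\langle x,f\rangle|^2=\|x\|^4\ge(\varphi/8)\|x\|^2.$$
If $\epsilon+\delta n<\varphi/8$, this $x$ is loud. Lemma 6.1 then gives $2^{-L/2}/12\le2e^{-L}$, which is false for $L\ge24$. ∎

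**Lemma 6.3.** If $m\le n/1600$, then $\epsilon+\delta n\ge k/(1600(m+k))$.

*Proof.* Let $x=f+z$. Here $f\in V$ has independent centered complex Gaussian coefficients of variance $1/m$, and the $z(t)$ are independent standard complex Gaussians.

Fix the coins, and assume without loss of generality that no position is read twice. Even under adaptive sampling, the likelihood of the answers given $f$ is a product of Gaussian densities. So, given the answers, $f$ is Gaussian with covariance
$$\Sigma=\Big(mI+\sum_{t\text{ read}}K_tK_t^*\Big)^{-1},\qquad\operatorname{tr}\Sigma\ge\frac{k^2}{\operatorname{tr}\Sigma^{-1}}\ge\frac k{2m}.$$
For a complex Gaussian vector $Y$ with covariance $\Sigma$ and any mean,
$$\Pr[\|Y\|^2\le s]\le e\,\mathbb Ee^{-\|Y\|^2/s}\le\frac e{\det(I+\Sigma/s)}\le\frac{es}{\operatorname{tr}\Sigma}.$$
Hence the output $f'$ satisfies $\|f'-f\|^2\ge k/(40m)$ with probability at least $0.86$.

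Each of the following also holds with probability at least $0.9$:

- $\|Pz\|^2\le10k/n\le k/(160m)$;
- $\|x\|^2\le10(1+k/m)$;
- the guarantee (1).

So some outcome satisfies all four conditions. For that outcome,
$$\frac k{160m}\le\|f'-Px\|^2\le10(\epsilon+\delta n)\Big(1+\frac km\Big).\qquad∎$$

**Lemma 6.4.** Let $S=\{0,\dots,k-1\}$, $\epsilon\le c_0$, $\delta\le c_0/k$ and $Q\le n$. Then $m\ge cQ\min\{L,\ln(10n/Q)\}$.

*Proof.* Put $D=\lceil10^5n/Q\rceil$ and $\beta=D/n$. Then $10^5/Q\le\beta\le2\cdot10^5/Q$. Since $k/Q=\max\{\epsilon,\sqrt{k\delta}\}$, a small $c_0$ ensures $k\beta\le1/6$. Define
$$\Delta(t)=\max\{0,1-|t|/D\},\qquad u(\theta)=\max\{0,(8|\theta|_{\mathbb T}-1)/3\}.$$
For independent uniform $\tau,\sigma\in\mathbb Z_n$, let
$$x(t)=\Delta(t-\tau)\,u(\sigma t/n).$$

**Norms.** Both $\Delta$ and $u$ are triangles of height one, that is, translates of normalized autocorrelations of intervals. So the absolute values of the Fourier coefficients of each sum to one. It follows that $\|\widehat x\|_1\le1$. Also $\|x\|^2\le\mathbb E_t\Delta(t)=\beta$.

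**Loudness.** Suppose $|\sigma|\ge1/\beta$. Then
$$\widehat\Delta_\sigma=\frac1{nD}\cdot\frac{\sin^2(\pi\sigma D/n)}{\sin^2(\pi\sigma/n)}\le\frac\beta{(2\beta|\sigma|)^2}\le\frac\beta4.$$
We have $u(\theta)\ge\frac1{14}(\frac12-\cos2\pi\theta)$. Indeed, the right side is nonpositive for $|\theta|_{\mathbb T}\le1/6$, and elsewhere $u\ge1/9>3/28$. Therefore
$$\mathbb E_t\,x(t)\ge\frac1{14}\Big(\frac\beta2-\frac\beta4\Big)=\frac\beta{56}.$$
For $\xi\in S$ and $t$ in the support of $x$, the argument of $\chi_\xi(t-\tau)$ is at most $2\pi k\beta\le\pi/3$ in absolute value. As $x\ge0$, this gives $|\widehat x_\xi|\ge\beta/112$. Thus
$$\|\widehat x_S\|_2^2\ge\frac{k\beta^2}{112^2}>(10^{-5}+10^{-10})k\beta^2\ge\epsilon\beta+\delta,$$
where the last step uses $\epsilon\le k/Q$ and $\delta\le k/Q^2$. So $x$ is loud.

**Hiding.** With probability at least $1/2$, the support of $\Delta(\cdot-\tau)$ contains at most $4\beta m$ points of $T$. Given this, Lemma 5.6 with $b=8$ shows that $u(\sigma t/n)$ vanishes at all of them with probability at least $8^{-4\beta m}$. Also $\Pr[|\sigma|<1/\beta]\le3/(\beta n)$. Lemma 6.1 gives
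$$8^{-4\beta m}\le4p+3/(\beta n).$$
Put $p'=\max\{p,Q/(10n)\}\le1/10$. The right side is at most $4.001p'\le(p')^{1/3}$. Taking logarithms proves the claim. ∎

### 6.2 Using the $\ell_1$ term

**Lemma 6.5.** If $n$ is a power of two and $0<\delta\le1$, every $S$ has a $(0,\delta,p)$-algorithm with $O(L\sqrt{k/\delta})$ samples.

*Proof.* Put $B=\lceil250\sqrt{k/\delta}\rceil$. If $B>n/2$, read the whole signal. Otherwise, draw a uniform odd $\sigma$, and for $\xi\in S$ compute
$$X_\xi=\frac1B\sum_{|t|<B}\Big(1-\frac{|t|}B\Big)x(\sigma t)\overline{\chi_\xi(\sigma t)}=\sum_\eta\widehat x_\eta\,W(\sigma(\eta-\xi)).$$
Here $W(d)=|B^{-1}\sum_{t=0}^{B-1}\chi_d(t)|^2$. It satisfies $W(0)=1$ and $W(d)\le\min\{1,(n/(2B|d|))^2\}$.

For $d\ne0$, we have $\Pr[|\sigma d|\le R]\le4R/n$ [Kap17, Lemma 2.5]. Hence
$$\mathbb EW(\sigma d)\le\int_0^1\frac2{B\sqrt s}\,ds=\frac4B,\qquad\mathbb E|X_\xi-\widehat x_\xi|\le\nu:=\frac{4\|\widehat x\|_1}B.$$

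Take five independent copies, and take medians of the real and imaginary parts separately. A median errs by more than $s\nu$ only if three copies do, which has probability at most $10s^{-3}$. Its mean squared error is therefore at most $21\nu^2$.

The expected squared error on $S$ is at most $42k\nu^2\le\delta\|\widehat x\|_1^2/90$. Markov's inequality and Lemma 5.3 finish the proof. ∎

### 6.3 An algorithm for every query set

Given positions $t_1,\dots,t_m$, define the trimmed norm by
$$[y]_q^2=\min_{|I|\le q}\frac1m\sum_{j\notin I}|y(t_j)|^2.$$
It satisfies $[y+y']_{2q}\le[y]_q+[y']_q$. The procedure COARSE below is least trimmed squares [Rou84].

> **Algorithm 1.**
>
> SETQUERY$(x,m)$
> 1. $f_0\leftarrow$ COARSE$(x,\lfloor m/2\rfloor)$.
> 2. Return $f_0+{}$REFINE$(x-f_0,\lfloor m/2\rfloor)$.
>
> COARSE$(x,m)$
> 1. Read $x$ at $m$ independent uniform positions.
> 2. Return an $f_0\in V$ minimizing $[x-f_0]_{4L}$.
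>
> REFINE$(r,m)$
> 1. Choose an odd $N\in[7L,8L]$, and put $b=\lfloor m/N\rfloor$.
> 2. For $j\le N$, let $Y_j$ be the average of $r(t)K_t$ over $b$ fresh uniform positions $t$.
> 3. Return a $y\in V$ minimizing $F(y)=\sup_{f\in V,\|f\|=1}|\operatorname{median}_j\operatorname{Re}\langle Y_j-y,f\rangle|$.

**Lemma 6.6.** If $m\ge C(k\min\{\log(2k),w\}+wL)$, then with probability at least $1-2p^2$, COARSE returns $f_0$ with $\|f_0-Px\|\le12\|x-Px\|$.

*Proof.* Put $g=x-Px$.

**Part 1: the noise.** We show that $[g]_{4L}\le2\|g\|$ with probability at least $1-p^2$. We may assume $\|g\|=1$.

The variables $X_j=\min\{1,L|g(t_j)|^2/m\}$ lie in $[0,1]$, and their means sum to at most $L$. Hence
$$\Pr\Big[\sum_jX_j\ge4L\Big]\le e^{(e-1)L-4L}\le p^2.$$
Outside this event, at most $4L$ indices have $X_j=1$. The remaining values $|g(t_j)|^2$ sum to at most $4m$.

**Part 2: the space $V$.** We show that, with probability at least $1-p^2$, every $f\in V$ has $[f]_{8L}^2\ge\|f\|^2/8$.

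For a unit vector $f\in V$, put $h_f=\min\{|f|^2,w\}$. The set $\{|f|^2>w\}$ has density at most $1/w$, so it carries at most half the energy of $f$. Thus $\mathbb Eh_f\ge1/2$. Also $\mathbb Eh_f^2\le w$. Let
$$Z=\sup_f\Big(\mathbb Eh_f-\frac1m\sum_jh_f(t_j)\Big).$$
We bound $\mathbb EZ$ in two ways.

First, symmetrize and apply contraction to $s\mapsto\min\{s,w\}$. This gives
$$\mathbb EZ\le\frac2m\,\mathbb E\Big\|\sum_j\zeta_jK_{t_j}K_{t_j}^*\Big\|\le C\Big(\sqrt{\frac{k\log(2k)}m}+\frac{k\log(2k)}m\Big).$$
The second step is Lemma 5.2 with $R=k$ and $v=mk$, since $\mathbb E_tK_tK_t^*=I$ on $V$.

Second, $z\mapsto\min\{|z|^2,w\}$ is $2\sqrt w$-Lipschitz on $\mathbb C$. So
$$\mathbb EZ\le\frac{C\sqrt w}m\,\mathbb E\Big\|\sum_j(\zeta_j+\mathbf i\zeta_j')K_{t_j}\Big\|\le C\sqrt{2wk/m}.$$

If the constant in the hypothesis is large enough, one of these bounds and Talagrand's inequality give $Z\le1/4$ with probability at least $1-p^2$. Then every $h_f$ has empirical mean at least $1/4$. Discarding $8L$ terms lowers that mean by at most $8Lw/m\le1/8$. This proves Part 2.

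**Part 3: combining.** By minimality, $[x-f_0]_{4L}\le[g]_{4L}$. Therefore
$$\|f_0-Px\|\le\sqrt8\,[f_0-Px]_{8L}\le2\sqrt8\,[g]_{4L}\le12\|g\|.\qquad∎$$

**Lemma 6.7.** Let $m\ge16L$, and fix $r$. With probability at least $1-p^2$, REFINE returns $y$ with
$$\|y-Pr\|^2\le C\big(k/m+\Phi(L/m)\big)\|r\|^2.$$

*Proof.* Assume $\|r\|=1$. We have $\mathbb EY_j=Pr$, $\mathbb E\|Y_j-Pr\|^2\le k/b$ and $bN\ge m/2$. Put $\gamma=1/(100b)\le L/m$ and $\varphi=\Phi(\gamma)$.

**Part 1: one direction.** Fix a unit vector $f\in V$, and let $H=\{t:|f(t)|^2>\varphi/\gamma\}$. The density of $H$ is less than $\gamma$. Otherwise, a multiple of $1_H$ with mean $\gamma$ would contradict the definition of $\varphi$. Hence $\|1_Hf\|^2\le\varphi$.

The number $\langle Y_j,f\rangle$ is the average of $r\bar f$ over block $j$. We use three facts.

- The block misses $H$ with probability at least $1-b\gamma=0.99$.
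- By Cauchy–Schwarz, $|\mathbb E_t\,r\bar f1_H|\le\sqrt\varphi$.
- The block average of $r\bar f1_{H^c}$ has variance at most $\varphi/(\gamma b)=100\varphi$. So it is within $100\sqrt\varphi$ of its mean with probability at least $0.99$.

Together they give
$$\Pr\big[|\langle Y_j-Pr,f\rangle|>101\sqrt\varphi\big]\le0.02.\tag{3}$$

**Part 2: all directions.** This step follows [LM19b]. Put $R=202\sqrt\varphi+100\sqrt{k/m}$. Let $\psi$ equal $0$ up to $R/2$, equal $1$ from $R$ on, and be linear in between. Define
$$Z=\sup_{f\in V,\ \|f\|=1}\frac1N\sum_j\psi\big(\operatorname{Re}\langle Y_j-Pr,f\rangle\big).$$
By (3), symmetrization and contraction,
$$\mathbb EZ\le0.02+\frac4{RN}\,\mathbb E\Big\|\sum_j\zeta_j(Y_j-Pr)\Big\|\le0.02+\frac4R\sqrt{\frac{2k}m}\le0.1.$$
By bounded differences, $\Pr[Z\ge1/2]\le e^{-0.32N}\le p^2$.

Suppose $Z<1/2$. Using both $f$ and $-f$, we get $F(Pr)\le R$, and so $F(y)\le R$. For each $f$, the medians that occur in $F(Pr)$ and $F(y)$ differ by exactly $\operatorname{Re}\langle y-Pr,f\rangle$. Hence $\|y-Pr\|\le2R$. ∎

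### 6.4 Estimates for the concentration function

**Lemma 6.8.** Let $0<\gamma\le1$.

1. Every $S$ has $\Phi(\gamma)\ge c\gamma\min\{k,\ln(e/\gamma)\}$. A dissociated $S$ has $\Phi(\gamma)\le C\gamma\ln(e/\gamma)$.
2. If $S$ has additive energy $\alpha k^3$, then $\min\{\alpha/2,\alpha^2k\gamma/4\}\le\Phi(\gamma)\le\alpha^{1/4}(k\gamma)^{3/4}$.
3. With probability at least $1-1/n$, a uniformly random $S$ has $\Phi(\gamma)\le k/n+C\gamma\sqrt{k\log n}$ for all $\gamma$.

*Proof.* **Part 1.** Put $j=\min\{k,\lfloor\log_6(1/\gamma)\rfloor\}$. If $j=0$, use (2). Otherwise, let $f$ be $j^{-1/2}$ times the sum of $j$ characters from $S$. By Lemma 5.6, all $j$ characters have real part at least $1/2$ on a set of density at least $6^{-j}\ge\gamma$. So $\Phi(\gamma)\ge\gamma j/4$.

For dissociated $S$, Rudin's inequality [Rud60] states that $\|f\|_{L^q}\le C\sqrt q\,\|f\|$ for $f\in V$ and $q\ge2$. Hölder's inequality gives $\Phi(\gamma)\le C^2q\gamma^{1-2/q}$. Take $q=2\ln(e/\gamma)$.

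**Part 2.** We have $\mathbb E_t|K|^2=k$, $\mathbb E_t|K|^4=\alpha k^3$ and $|K|\le k$. The set $A=\{|K|^2\ge\alpha k^2/2\}$ has density at most $2/(\alpha k)$. Its complement contributes at most $\alpha k^3/2$ to $\mathbb E_t|K|^4$, so $\|1_AK\|^2\ge\alpha k/2$. The lower bound follows by taking $f=K/\sqrt k$ and using (2).

For a fixed weight $a$, the maximum in Definition 3.2 is the largest eigenvalue of $y\mapsto P(ay)$. An eigenvalue is at most the largest absolute row sum. Thus
$$\Phi(\gamma)\le\max_{a,s}\ \mathbb E_t\,|K(s-t)|\,a(t).\tag{4}$$
By Hölder's inequality, this is at most $(\alpha k^3)^{1/4}\gamma^{3/4}$.

**Part 3.** For $t\ne0$, the values $\chi_\xi(t)$ average to zero over $\xi\in\mathbb Z_n$. Hoeffding's inequality for sampling without replacement and a union bound give $\max_{t\ne0}|K(t)|\le C\sqrt{k\log n}$ with the stated probability. Substitute this and $K(0)=k$ in (4). ∎

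### 6.5 Main result

**Proof of Theorem 3.4.**

*Lower bound.* For $L\ge24$, combine Lemmas 6.2 and 6.3. For $L<24$, (2) gives $\rho\le25k/m$, and Lemma 6.3 suffices.

*Upper bound.* If $\rho\le c\le1/2$, then (2) gives $L/m\le c$ and $\Phi(L/(2cm))\le1/2$. The latter means $wL\le2cm$.

Suppose $m\ge Ck\min\{\log(2k),w\}$. For small $c$ and large $C$, Lemma 6.6 applies with $\lfloor m/2\rfloor$ samples. If only $m\ge CkL$ holds, replace COARSE by the algorithm of Lemma 5.4 with $\epsilon=1$. In both cases, with probability at least $1-2p^2$, the residual $r=x-f_0$ has $\|r\|^2\le145\|x-Px\|^2$.

REFINE uses fresh samples, and the final error is $f_0+y-Px=y-Pr$. By (2), replacing $m$ by $\lfloor m/2\rfloor$ increases $\rho$ by a factor of at most three. Lemma 6.7 therefore bounds the squared error by $C\rho\|x-Px\|^2$. The total failure probability is at most $3p^2\le p$. ∎

**Proof of Theorem 3.3.** Part 1 follows from Lemmas 6.4, 5.4 and 6.5. It remains to prove Part 2.

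*Upper bound.* If $M=n$, read the whole signal. If $M=kL/\epsilon$, use Lemma 5.4. If $M=1/\delta$, use Lemma 5.5 with $s=M$.

Otherwise $M=\sqrt{kL/\delta}\le1/\delta$. Compute $y$ by Lemma 5.5 with $s=M$, apply Lemma 5.4 to $x-y$ with accuracy $\delta M$, and add $Py$ to its output. The second step takes $O(kL/(\delta M))=O(M)$ samples. The squared error is at most $\delta M\|x-y\|^2\le\delta\|\widehat x\|_1^2$.

*Lower bound.* Let $k'$ be the least power of two that is at least $k$, and take $S=\{jn/k':0\le j<k\}$. We may assume $m\le n/1600$. Let $n'$ be the least power of two that is at least $\max\{k,1600m\}$. It divides $n$.

Restricting to signals of period $n'$ gives an $(\epsilon,\delta,p)$-algorithm on $\mathbb Z_{n'}$ whose query set is an arithmetic progression. Such a set has fewer than $2k$ pairwise sums, so its additive energy is at least $k^3/2$. Theorem 3.4(1) and Lemma 6.8(2) give
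$$\epsilon+\delta n'\ge c\min\{1,kL/m\}.$$
If $k>1600m$, the left side is at most $3c_0$ and the right side is $c$, which is impossible for small $c_0$. So $n'\le3200m$.

If $m\le kL$, the inequality gives $m=\Omega(1/\delta)$. If $m>kL$, it gives $m=\Omega(kL/\epsilon)$ or $m=\Omega(\sqrt{kL/\delta})$. ∎

**Proof of Corollary 3.5.** If $m\le n/1600$, Theorem 3.4(1) gives $k/m+\Phi(L/m)\le C\epsilon$. In particular $L/m\le C\epsilon$, so $\ln(em/L)=\Omega(\log(1/\epsilon))$. The lower estimates in Lemma 6.8 now give both lower bounds.

For the upper bounds we may assume $m\le n$, since otherwise we read the whole signal. With large enough constants, each stated value of $m$ makes $\rho$ an arbitrarily small constant multiple of $\epsilon$, by Lemma 6.8 and (2). In Parts 2 and 3 we have $m\ge Ck\log(2k)$. In Part 1, Lemma 6.8 gives $w=O(1)$, so $m\ge Ckw$. Theorem 3.4(2) applies in each case. ∎

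## 7 Conclusion

For small $\epsilon$, $\delta\le\epsilon^2/k$ and $k/\epsilon\le n^{0.9}$, the quantity $\epsilon^{-1}k\log n$ from [GSS22] is a lower bound on samples and time once the failure probability must be $1/n$. For an individual query set, the price of confidence is given by $\Phi_S$ in the range of Theorem 3.4.

We leave three questions open.

- Can the condition $m\ge Ck\min\{\log(2k),w_S,L\}$ be weakened to $m\ge Ck$?
- What is the correct logarithmic factor in Theorem 3.3(2)?
- Can the rate of Theorem 3.4 be attained in time nearly linear in $m$?
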